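# A SHARP TRADE-OFF BETWEEN BIAS AND REACH FOR REGRESSION ESTIMATES BASED ON RESIDUAL DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

Yohai and Zamar found the smallest maximum bias, of order $\sqrt\varepsilon$ under $\varepsilon$-contamination, among regression estimates that prefer stochastically smaller residuals. We show that this order comes from a lack of information, and we determine what is needed to improve it. An estimate has *reach* $r$ if it is determined by the residual distributions of the individual fits within distance $r$ of the true coefficients. Suppose that the error density is smooth and that the carriers have four moments (and are centered, if there is only one). Then, in every fixed dimension, the minimax bias among all estimates of reach $r$ is asymptotic to $\varepsilon/(\Lambda r)$ when $\sqrt\varepsilon\ll r\ll1$. Here $\Lambda$ is $4/\pi$ times the trace norm of a Hankel operator built from the error density. For centered elliptical carriers the lower bound holds for all $\varepsilon$ and $r$. Under the same assumptions on errors and moments, every estimate that minimizes a function of the residual distribution, monotone or not, has bias of order at least $\sqrt\varepsilon$. At the Gaussian model, for $\varepsilon\le1/4$ and $r\ge C\sqrt\varepsilon$, the center of a level set of the least median of squares objective attains the optimal order $\varepsilon(1+1/r)$, uniformly in the dimension.

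*AMS subject classifications.* Primary 62F35; secondary 62J05, 47B35.

*Key words and phrases.* Minimax bias, robust regression, residuals, Hankel operator, projection pursuit.

## 1. Introduction.

Most high breakdown regression estimates judge a trial fit by the distribution of its residuals and select the fit that looks best. Their robustness can be measured, following Huber (1964), by the maximum asymptotic bias $B_T(\varepsilon)$ under a fraction $\varepsilon$ of outliers. It is natural to ask how small this bias can be for any method that works from residual distributions.

Martin, Yohai and Zamar (1989) answered the question for M-estimates. Yohai and Zamar (1993) answered it for *residual admissible* estimates, those whose absolute residuals cannot be made stochastically smaller by another fit. For elliptical carriers the best of these is a least $\alpha$-quantile estimate, and its bias $a(\varepsilon)$ is of order $\sqrt\varepsilon$. The same order appears in He (1991) and Yohai and Zamar (1997). Berrendero and Zamar (2001) computed bias curves for monotone criteria with general carriers. Berrendero, Mendes and Tyler (2007) treated MM- and constrained M-estimates.

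Among all estimates, however, the optimal order is $\varepsilon$ [He and Simpson (1993)]. It is attained by projection estimates [Maronna and Yohai (1993)] and by depth estimates [Gao (2020); see Adrover and Ruiz (2025) for a recent account], which examine the carriers in every direction. The lower bounds quoted above rely on the form or the monotonicity of the criterion. They leave open whether the gap could be closed by a better criterion, by signed residuals, by penalties or by iteration.

We study this question by restricting only the information that an estimate uses. An estimate has reach $r$ if it depends only on the residual distributions of the fits within distance $r$ of the true coefficients. Let $\beta(\varepsilon,r)$ be the minimax bias in this class. For a smooth error density and carriers with four moments (assumptions A1 and A2 below), our main result is

$$
\beta(\varepsilon,r)\sim\frac{\varepsilon}{\Lambda r}\qquad\text{if } r\to0\text{ and } r/\sqrt\varepsilon\to\infty. \tag{1}
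$$

The constant $\Lambda$ depends on neither the dimension nor the carriers, and no symmetry is assumed. The lower bound does not need the condition $r/\sqrt\varepsilon\to\infty$.

The reach of a minimizer is at most its own bias, since the fits that lose play no role. Hence no criterion based on the residual distribution has bias asymptotically below $\sqrt{\varepsilon/\Lambda}$. A multistage procedure of the kind defined in Section 5 can have bias $O(\varepsilon)$ only if it passes through fits whose bias does *not* tend to zero. Conversely, such poor fits are enough. At the Gaussian model, replacing the least median of squares (LMS) estimate of Rousseeuw (1984) by the center of a level set of its objective changes the bias from $B_{\rm LMS}$ to at most $2B_{\rm LMS}^2$.

The proofs draw on several known ideas. Bounding the bias by making two contaminated models indistinguishable goes back to Huber (1964) and He and Simpson (1993). Distinct distributions can share infinitely many projections [Gilbert (1955); Bélisle, Massé and Ransford (1997)], and our problem is to find the least contamination that produces such a coincidence. We solve it with the realization theorem of Agler (1990). A related link between Hankel forms and functions vanishing on the diagonal of the bidisc, in Hilbert space norms, appears in Ferguson and Rochberg (2005). The $\sqrt\varepsilon$ barrier of Diakonikolas, Kong and Stewart (2019) is of a different kind: it is computational and requires high dimension.

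Section 2 fixes the notation and Section 3 defines reach. Section 4 states the minimax results. Section 5 applies them to general residual procedures, and also treats residual diagnostics and projection pursuit. The Appendix contains the proofs.

## 2. Basic definitions and notation.

Let $H_\theta$ be the distribution of $(x,y)\in R^{p+1}$ under the model

$$
y=\theta'x+u,
$$

where $x$ has distribution $G_0$ and $u$ is independent of $x$ with density $f$. We assume the following throughout.

**A1.** The functions $f,f',f''$ are absolutely continuous and $f',f'',f'''$ are integrable.

**A2.** $Exx'=I$, $E|x|^4<\infty$, and $Ee'x=0$ for some unit vector $e$.

The condition $Exx'=I$ is a normalization. A vector $e$ always exists if $p\ge2$, so models with an intercept are included. Some moment condition is needed, because S-estimates have bias of order $\varepsilon$ at the Cauchy model of Berrendero, Mendes and Tyler (2007). The *Gaussian model* is the case $H_0=N(0,I_{p+1})$.

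For $0<\varepsilon<1/2$ put $\bar\varepsilon=\varepsilon/(1-\varepsilon)$ and

$$
\mathscr H_\varepsilon(\theta)=\{(1-\varepsilon)H_\theta+\varepsilon Q:\ Q\text{ a distribution on }R^{p+1}\}.
$$

An *estimate* is a functional $T$ that assigns a subset of $R^p$ to each member of these neighborhoods. Its maximum bias is

$$
B_T(\varepsilon)=\sup\{|t-\theta|:\ \theta\in R^p,\ H\in\mathscr H_\varepsilon(\theta),\ t\in T(H)\},
$$

with $B_T(\varepsilon)=\infty$ if some $T(H)$ is empty. We do not require equivariance or continuity, and $T$ may depend on $\varepsilon$, $f$ and $G_0$.

Our lower bounds use only contaminations with $E_Q|x|^2<\infty$. They therefore remain true if this restriction is added to all the definitions, which is convenient for estimates with a least squares step.

Finally, $F_{H,t}$ denotes the distribution of the *signed* residual $y-t'x$ under $H$.

## 3. Estimates of limited reach.

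**DEFINITION 3.1.** Fix $\varepsilon$. The estimate $T$ has *reach* $r>0$ if $T(H_1)=T(H_2)$ whenever $H_i\in\mathscr H_\varepsilon(\theta_i)$, $i=1,2$, and

$$
F_{H_1,t}=F_{H_2,t}\qquad\text{for all } t\in U,
$$

for some open set $U$ containing the closed balls of radius $r$ about $\theta_1$ and $\theta_2$. We write $\beta(\varepsilon,r)$ for the infimum of $B_T(\varepsilon)$ over all estimates of reach $r$.

The full family $\{F_{H,t}:t\in R^p\}$ determines $H$, so infinite reach would be no restriction. The definition refers to the residual distribution of each fit separately. The joint distribution of the residuals of two fits $t_1$ and $t_2$ contains more information, since it reveals the carrier $(t_1-t_2)'x$.

Let $\hat f(s)=Ee^{isu}$, and let $\Gamma$ be the Hankel operator on $L^2(0,\infty)$ given by

$$
(\Gamma h)(s)=\int_0^\infty(s+t)\hat f(s+t)\,h(t)\,dt .
$$

The constant in (1) is

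$$
\Lambda=\frac4\pi\,\|\Gamma\|_1, \tag{2}
$$

where $\|\Gamma\|_1$ is the trace norm, that is, the sum of the singular values.

**LEMMA 3.1.** *We have $0<\Lambda<\infty$. For standard Cauchy errors $\Lambda=2\sqrt2/\pi$, and for standard normal errors $\Lambda<1.41$.*

We next define an equivariant estimate whose reach can be adjusted. Given a nonempty compact convex set $K$, minimize $\gamma\ge1$ over the pairs $(t,\gamma)$ with $t\in K$ and $t-K\subset\gamma(K-t)$. The minimum is attained, and the minimizing points $t$ are the *Minkowski centers* of $K$ [see Grünbaum (1963)].

**DEFINITION 3.2.** Let $q_H(t)=\inf\{v:P_H(|y-t'x|\le v)\ge1/2\}$ be the LMS objective. For $\rho>0$, let $T_\rho(H)$ be the set of Minkowski centers of the closed convex hull of

$$
\Big\{t:\ q_H(t)\le\sqrt{1+\rho^2}\,\inf q_H\Big\}. \tag{3}
$$

This estimate is regression, scale and affine equivariant. Its definition does not involve $\varepsilon$, $f$ or $G_0$.

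## 4. The minimax result.

We begin with the lower bound.

**THEOREM 4.1.** *Assume* A1 *and* A2. *There is a constant $C_0$, depending only on $f$ and $G_0$, such that for all $0<\varepsilon<1/2$ and $r>0$,*

$$
\beta(\varepsilon,r)\ge\frac{\bar\varepsilon}{\Lambda r+C_0r^{3/2}}. \tag{4}
$$

*If $G_0$ is spherical, one may take $C_0=0$.*

The order of this bound has a simple explanation. Moving the true coefficients by $b$ in the direction $e$ changes the residual distribution of a fit at distance $r$ by an amount of order $br$. Outliers of mass $\varepsilon$ can hide the change at that one fit if $br$ is small compared with $\varepsilon$. The proof shows that one set of outliers, with leverage of order $1/r$, can hide it *exactly and at all these fits at once*.

The constant $\Lambda$ cannot be improved.

**THEOREM 4.2.** *Assume* A1 *and* A2, *with $p$, $f$ and $G_0$ fixed. If $\varepsilon\to0$, $r\to0$ and $r/\sqrt\varepsilon\to\infty$, then*

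$$
\frac r\varepsilon\,\beta(\varepsilon,r)\longrightarrow\frac1\Lambda .
$$

The estimates constructed in the proof use $\varepsilon$ and the central model. At the Gaussian model the estimates $T_\rho$ attain the optimal order, with constants that do not depend on the dimension. Put

$$
q_-=\Phi^{-1}\Big(\frac{3-4\varepsilon}{4(1-\varepsilon)}\Big),\qquad q_+=\Phi^{-1}\Big(\frac{3-2\varepsilon}{4(1-\varepsilon)}\Big),\qquad\kappa=\frac{q_+}{q_-}.
$$

The maximum bias of the LMS is $\sqrt{\kappa^2-1}$ [Martin, Yohai and Zamar (1989)].

**THEOREM 4.3.** *Consider the Gaussian model.*

(a) *For all $0<\varepsilon<1/2$ and $\rho>0$, the estimate $T_\rho$ has reach $\sqrt{\kappa^2(1+\rho^2)-1}$, and*

$$
B_{T_\rho}(\varepsilon)\le(\rho+\rho^{-1})(\kappa^2-1).
$$

(b) *There are absolute constants $c,C>0$ such that, for all $p$, all $\varepsilon\le1/4$ and all $r\ge C\sqrt\varepsilon$,*

$$
c\,\varepsilon(1+r^{-1})\le\beta(\varepsilon,r)\le C\varepsilon(1+r^{-1}).
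$$

*The upper bound is achieved by some $T_\rho$.*

## 5. A general class of estimates of limited reach.

The *record* of a fit $t$ is the collection of signed measures

$$
A\longmapsto E_H\big[P(x)1_A(y-t'x)\big],
$$

where $P$ ranges over the polynomials of degree at most 2. It contains $F_{H,t}$, together with everything needed for a Newton step or for a least squares step with weights that depend on the residuals at $t$. When nonconstant $P$ are used, we restrict the contaminations to $E_Q|x|^2<\infty$.

**DEFINITION 5.1.** A *residual procedure* has finitely or countably many stages. Stage $k$ returns the set $T^{(k)}(H)$ of global minimizers of

$$
t\longmapsto J_k(t,\text{record of }t).
$$

The function $J_k$ takes values in a totally ordered set. It may depend in any way on the earlier sets $T^{(j)}(H)$ and the records of their elements. The output $T(H)$ is any function of all the sets $T^{(k)}(H)$ and the records of their elements.

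Explicit updates are included, because $J_k$ may be minimized at a prescribed point.

**THEOREM 5.1.** *Assume* A1 *and* A2. *If every stage of a residual procedure has maximum bias at most $r$, where $0<r<\infty$, then the output has reach $r$. Consequently*

$$
B_T(\varepsilon)\,(\Lambda r+C_0r^{3/2})\ge\bar\varepsilon .
$$

*Reweighted and iterated estimates.* Theorem 5.1 covers MM-estimates [Yohai (1987)], reweighted least squares [Gervini and Yohai (2002)] and any number of reweighting or Newton steps from an S-estimate. If the stages have bias uniformly $O(\sqrt\varepsilon)$, the output cannot have bias $o(\sqrt\varepsilon)$.

*Arbitrary criteria.* The one-stage case removes the monotonicity assumption from the $\sqrt\varepsilon$ lower bound.

**COROLLARY 5.1.** *Assume* A1 *and* A2, *and let $T(H)=\arg\min_tJ(t,F_{H,t})$, where $J$ is arbitrary and may depend on $\varepsilon$. Then*

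$$
\liminf_{\varepsilon\to0}B_T(\varepsilon)/\sqrt\varepsilon\ge\Lambda^{-1/2}.
$$

*If $G_0$ is spherical, then $B_T(\varepsilon)\ge\sqrt{\bar\varepsilon/\Lambda}$ for every $\varepsilon$.*

This applies to nonmonotone and asymmetric losses, penalized estimates, rank criteria, and minimum distance criteria based on the residuals. At the Gaussian model it gives $B_T(\varepsilon)\ge0.84\sqrt{\bar\varepsilon}$.

For comparison, the Yohai–Zamar bound $a=a(\varepsilon)$ at that model solves

$$
d_{TV}\big(N(0,1),N(0,1+a^2)\big)=\bar\varepsilon, \tag{5}
$$

so that $a\sim\sqrt{\varepsilon/\Phi'(1)}\approx2.03\sqrt\varepsilon$. As $\varepsilon\to0$, therefore, no criterion improves on the optimal least quantile estimate by more than a factor 2.42. We do not determine the best constant in Corollary 5.1.

*Residual diagnostics.* A *diagnostic* accepts or rejects each fit from its own residual distribution, much as in Davies (1995). It is thus an estimate of the form $T(H)=\{t:F_{H,t}\in\mathscr A_t\}$, with arbitrary sets $\mathscr A_t$. Its maximum bias is the accuracy that it guarantees for an accepted fit, however that fit was obtained. For this problem the Yohai–Zamar bound is exact without any monotonicity.

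**THEOREM 5.2.** *At the Gaussian model, for every $0<\varepsilon<1/2$, the smallest maximum bias of a diagnostic is $a(\varepsilon)$.*

*Projection pursuit and classification.* The proof of Theorem 4.1 also applies outside linear regression. Let $z\in R^d$, $d\ge2$, and let $y$ be a label from a finite set, possibly a singleton. For a unit vector $v$, suppose that $(v'z,y)$ has a fixed density $q(w,y)$. Suppose also that $z-(v'z)v$ is independent of $(v'z,y)$ and standard normal on $v^\perp$.

**THEOREM 5.3.** *Suppose that $q$ is continuously differentiable in $w$. Suppose also that the functions $g_y(w)=\partial_wq(w,y)+wq(w,y)$ are integrable, have two integrable derivatives and are not all zero. Let $T(H)$ be the set of minimizers, over a fixed set of nonzero vectors $t$, of an arbitrary function of $t$ and the distribution of $(t'z,y)$. Let $B$ be the supremum of the angle between the lines spanned by $t\in T(H)$ and by $v$, over all $v$ and all $\varepsilon$-contaminations, with $B=\infty$ if some $T(H)$ is empty. Then*

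$$
B\ge\pi/4\qquad\text{or}\qquad B\tan B\ge\bar\varepsilon/\Lambda_q,
$$

*where the finite constant $\Lambda_q$ depends only on $q$ and is given in the proof.*

With Gaussian carriers, this covers logistic regression fitted by any function of the distribution of the margins. In the spiked Gaussian model it covers the first projection pursuit principal component [Li and Chen (1985)] for every projection index. In the latter model other methods attain error $O(\varepsilon)$ [Chen, Gao and Ren (2018)].

## APPENDIX

For a finite signed measure $\mu$ on $R^{p+1}$, let $\|\mu\|$ be the total mass of $|\mu|$, and put

$$
\hat\mu(\xi,s)=\int e^{i(\xi'x+sy)}d\mu,\qquad \mathscr C_r=\{(\xi,s):|\xi|\le r|s|\}.
$$

The image $F_{\mu,t}$ of $\mu$ under $y-t'x$ has Fourier transform $\hat\mu(-st,s)$. Hence

$$
\hat\mu=0\text{ on }\mathscr C_r\quad\Longrightarrow\quad F_{\mu,t}=0\text{ for }|t|\le r. \tag{6}
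$$

Let $g$ be a real integrable function with two integrable derivatives. Choose a real even Schwartz function $\chi$ with integral 1 and with $\hat\chi$ supported in $[-1,1]$. Put $\chi_j(y)=2^j\chi(2^jy)$, $g_0=g*\chi_0$ and $g_j=g*(\chi_j-\chi_{j-1})$ for $j\ge1$. Taylor's formula gives $\|g*\chi_j-g\|_{L^1}=O(4^{-j})$. Therefore

$$
g=\sum_{j\ge0}g_j,\qquad\|g_j\|_{L^1}=O(4^{-j}),\qquad\hat g_j(s)=0\text{ for }|s|\ge2^j. \tag{7}
$$

Choose a real Schwartz function $K$ on $R^p$ with $\hat K=1$ on the unit ball, and put $K_j(w)=2^{jp}K(2^jw)$. Then $\hat K_j(\xi)\hat g_j(s)=\hat g_j(s)$ on $\mathscr C_1$. Since $\|\nabla K_j\|_{L^1}=O(2^j)$, the series

$$
m_0(w,y)=\sum_{j\ge0}e'\nabla K_j(w)\,g_j(y) \tag{8}
$$

converges in $L^1$. Its sum has a finite second moment in $w$, and $\hat m_0(\xi,s)=-ie'\xi\,\hat g(s)$ on $\mathscr C_1$.

The first lemma finds the least possible norm of such a function when $p=1$. Let $\Gamma_g$ be the operator on $L^2(0,\infty)$ with kernel $\hat g(s+t)$. It is Hilbert–Schmidt because $\hat g(s)=O(s^{-2})$. Put $\lambda(g)=(4/\pi)\|\Gamma_g\|_1$, so that $\Lambda=\lambda(f')$.

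Let $c(a)=(a-i)/(a+i)$. Let $\mathscr P$ be the class of functions on $R^2$ of the form

$$
\psi(w,y)=\operatorname{Re}P\big(c(y+w),c(y-w)\big),
$$

where $P$ is a complex polynomial with $|\operatorname{Re}P|\le1$ on the closed unit bidisc. Since $c(a)=1-2\int_0^\infty e^{-s}e^{isa}ds$, each such function can be written as

$$
\psi(w,y)=\operatorname{Re}\int_{|\xi|\le s}e^{i(\xi w+sy)}\,d\sigma(\xi,s), \tag{9}
$$

where $\sigma$ is a complex measure with finite moments of all orders. Define

$$
L(\psi)=-\int\partial_w\psi(0,y)\,g(y)\,dy .
$$

**LEMMA A.1.** (a) *$\sup_{\psi\in\mathscr P}L(\psi)=\lambda(g)<\infty$. The supremum is unchanged if $\psi$ is required to be odd in $w$.*

(b) *For each $\delta>0$ there is a real function $m$ on $R^2$ with $\|m\|_{L^1}\le\lambda(g)+\delta$, $\int w^2|m|<\infty$ and*

$$
\hat m(\xi,s)=-i\xi\,\hat g(s)\qquad\text{for }|\xi|\le|s|.
$$

**PROOF.** Take $p=1$ and $e=1$ in (8). By (9) and Fubini's theorem,

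$$
L(\psi)=\int\psi\,m_0,\qquad\psi\in\mathscr P. \tag{10}
$$

In particular, the supremum in (a) is finite.

*Step 1: the Hankel matrix.* Write $(\partial_1P-\partial_2P)(z,z)=\sum_ld_lz^l$. Then

$$
L(\psi)=\operatorname{Re}\sum_ld_l\gamma_l,\qquad\gamma_l=-\int c(y)^lc'(y)g(y)\,dy. \tag{11}
$$

Replacing $P$ by $[P(z_1,z_2)-P(z_2,z_1)]/2$ leaves the $d_l$ unchanged. We may therefore assume that $P$ is antisymmetric. Then $P(z,z)=0$ and $\psi$ is odd in $w$.

The Laguerre functions $\ell_j(s)=\sqrt2e^{-s}L_j(2s)$ form an orthonormal basis of $L^2(0,\infty)$, and

$$
\int_0^\infty\ell_j(s)e^{isy}ds=\frac{i\sqrt2\,c(y)^j}{y+i}.
$$

Since $c'(y)=2i/(y+i)^2$, we obtain $\gamma_{j+k}=i\langle\Gamma_g\ell_k,\ell_j\rangle$. The duality between the trace and operator norms now gives

$$
\|\Gamma_g\|_1=\sup_X\operatorname{Re}\sum_{j,k}X_{jk}\gamma_{j+k}, \tag{12}
$$

where $X$ ranges over finite square matrices of operator norm at most 1.

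*Step 2: $L(\psi)\le\lambda(g)$.* The function $S=\tan(\pi P/4)$ is holomorphic and bounded by 1 on the bidisc. We apply the theorem of Agler (1990) [see also Agler and McCarthy (2002), Chapter 11]. For every such function it provides a Hilbert space $\mathscr E$, an orthogonal projection $\Pi$ on $\mathscr E$, and an isometry $V=(V_{ab})_{a,b=0,1}$ of $\mathbb C\oplus\mathscr E$ such that

$$
S=V_{00}+V_{01}Z(I-V_{11}Z)^{-1}V_{10},\qquad Z=\frac{z_1+z_2}2I+\frac{z_1-z_2}2W, \tag{13}
$$

where $W=2\Pi-I$. The differential of $Z(I-V_{11}Z)^{-1}$ is $(I-ZV_{11})^{-1}\,dZ\,(I-V_{11}Z)^{-1}$. Thus

$$
(\partial_1S-\partial_2S)(z,z)=\sum_{j,k\ge0}X_{jk}z^{j+k},\qquad X_{jk}=V_{01}V_{11}^jWV_{11}^kV_{10}. \tag{14}
$$

The inequality $|V_{01}h|^2\le\|h\|^2-\|V_{11}h\|^2$ telescopes to $\sum_j|V_{01}V_{11}^jh|^2\le\|h\|^2$. The same argument for the contraction $V^*$ gives $\sum_k|V_{10}^*(V_{11}^*)^kh|^2\le\|h\|^2$. Hence $X$ is a product of three contractions.

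Because $P(z,z)=0$, the left side of (14) equals $(\pi/4)\sum d_lz^l$. For $0<\tau<1$, (12) gives

$$
\frac\pi4\operatorname{Re}\sum_ld_l\tau^l\gamma_l=\operatorname{Re}\sum_{j,k}\tau^{j+k}X_{jk}\gamma_{j+k}\le\|\Gamma_g\|_1,
$$

where the double series converges absolutely. Now let $\tau\uparrow1$.

*Step 3: the reverse inequality.* Let $X=(X_{jk})_{0\le j,k<n}$ be a contraction. Let $e_0,\dots,e_{n-1}$ be the standard basis of $\mathbb C^n$, and let $N$ be the shift $Ne_k=e_{k+1}$, with $Ne_{n-1}=0$. On $\mathscr E=\mathbb C^n\oplus\mathbb C^n$ define

$$
V_{00}=0,\qquad V_{10}=(e_0,0),\qquad V_{01}(h,\tilde h)=\tilde h_0,\qquad V_{11}=N\oplus N^*,
$$

and $W(h,\tilde h)=(X^*\tilde h,Xh)$. Then $V$ is a contraction and $W$ is a self-adjoint contraction. Define $Z$ and $S$ by (13).

The operator $Z$ is normal, with spectrum in the segment joining $z_1$ and $z_2$. So $\|Z\|<1$ on the open bidisc. With $h=(I-V_{11}Z)^{-1}V_{10}$ we have $V(1,Zh)=(S,h)$, and therefore $|S|\le1$. Since $V_{11}$ preserves the two summands of $\mathscr E$, we have $S(z,z)=0$. In particular $|S|<1$, by the maximum principle. Direct computation shows that (14) holds with the given $X$, extended by zeros.

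For $\tau<1$, the function $(4/\pi)\arctan S(\tau z_1,\tau z_2)$ is holomorphic near the closed bidisc, and its real part lies in $(-1,1)$ there. Its Taylor polynomials converge uniformly on the closed bidisc, together with their derivatives. By (11),

$$
\sup_{\mathscr P}L\ge\frac4\pi\operatorname{Re}\sum_{j,k}\tau^{j+k+1}X_{jk}\gamma_{j+k}.
$$

Letting $\tau\uparrow1$ and using (12) proves (a).

*Step 4: duality.* Let $\mathscr N$ be the space of real Schwartz functions on $R^2$ whose transforms vanish on $\mathscr C_1$. Let $d$ be the $L^1$ distance from $m_0$ to $\mathscr N$. For (b) it suffices to show that $d\le\lambda(g)$.

By the Hahn–Banach theorem, $d=\int\psi m_0$ for some real measurable $\psi$ that satisfies $|\psi|\le1$ and annihilates $\mathscr N$. Since $\mathscr C_1=-\mathscr C_1$, it also annihilates the complex Schwartz functions whose transforms vanish on $\mathscr C_1$.

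Use the coordinates $a=y+w$ and $b=y-w$. In the dual coordinates, $\mathscr C_1$ is the union of the closed first and third quadrants. Hence $\psi$ annihilates $h_1(a)h_2(b)$ whenever $h_1$ and $h_2$ are Schwartz functions with spectra in opposite half-lines. This extends to integrable $h_1,h_2$ by $L^1$ approximation. To approximate $h_i$, multiply it by $\zeta(\eta\,\cdot)$, where $\zeta$ is a Schwartz function with spectrum in the same half-line and $\zeta(0)=1$, and then convolve with a narrow Gaussian.

For $j\ge1$, the function

$$
\frac{c(a)^j}{1+a^2}=\frac{(a-i)^{j-1}}{(a+i)^{j+1}}
$$

is holomorphic and $O(|a|^{-2})$ in the upper half-plane. Its spectrum lies in a half-line, and that of its conjugate lies in the opposite one. Consequently

$$
\iint\psi\,\frac{c(a)^j\,\overline{c(b)}^{\,k}}{(1+a^2)(1+b^2)}\,da\,db=0,\qquad j,k\ge1 .
$$

The map $c$ carries the Cauchy distribution to the uniform distribution on the circle. Viewed as a function of $(c(a),c(b))$ on the torus, $\psi$ therefore has zero Fourier coefficients at all $(j,k)$ with $jk<0$.

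Its Fejér means are then real parts of polynomials. They are bounded by 1 on the torus, and hence on the bidisc, so they define functions $\psi_n\in\mathscr P$. A subsequence converges to $\psi$ almost everywhere. Along it, dominated convergence and (10) give $d=\lim L(\psi_n)\le\lambda(g)$. □

**PROOF OF LEMMA 3.1.** Finiteness follows from Lemma A.1, and positivity holds because $\hat f\ne0$ near 0.

For Cauchy errors the kernel of $\Gamma$ is $h_1(s)h_2(t)+h_2(s)h_1(t)$, with $h_1(s)=se^{-s}$ and $h_2(s)=e^{-s}$. Its nonzero eigenvalues are $\langle h_1,h_2\rangle\pm\|h_1\|\|h_2\|$. So $\|\Gamma\|_1=2\|h_1\|\|h_2\|=1/\sqrt2$.

For normal errors, let $Y\sim N(0,1)$ and $a>0$. Then

$$
se^{-s^2/2}=e^{a^2/2}E\big[(a-iY)e^{-iaY}e^{(iY-a)s}\big].
$$

The kernel $e^{(iY-a)(s+t)}$ has rank one and trace norm $1/(2a)$. Hence $\|\Gamma\|_1\le e^{a^2/2}\sqrt{1+a^2}/(2a)$. Taking $a=3/4$ gives $\Lambda\le10e^{9/32}/(3\pi)<1.41$. □

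Now take $g=f'$. The derivative of $H_{\tau e}$ at $\tau=0$ is the signed measure

$$
D(dx,dy)=-(e'x)\,g(y)\,G_0(dx)\,dy,\qquad\hat D(\xi,s)=-\hat g(s)\,E\big[e'x\,e^{i\xi'x}\big].
$$

**LEMMA A.2.** *There is a constant $C_0$, equal to zero for spherical $G_0$, with the following property. For all $r,\delta>0$ there is a signed measure $\nu$ with $\hat\nu=\hat D$ on $\mathscr C_r$, $\int|x|^2d|\nu|<\infty$ and*

$$
\|\nu\|\le(\Lambda+\delta)r+C_0r^{3/2}.
$$

**PROOF.** Take $m$ from Lemma A.1(b). Let $\nu_r$ be the image of $r\,m(w,y)\,dw\,dy$ under $(w,y)\mapsto(we/r,y)$. Then $\|\nu_r\|\le(\Lambda+\delta)r$, and $\hat\nu_r(\xi,s)=-ie'\xi\,\hat g(s)$ on $\mathscr C_r$.

Suppose first that $G_0$ is spherical. We use a version of the zero bias transformation of Goldstein and Reinert (1997). Draw a radius from the distribution of $|x|$ weighted by $|x|^2/p$, and then draw a uniform point in the ball of that radius. The resulting distribution $G^*$ has finite second moments, by A2. The divergence theorem gives

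$$
E\big[e'x\,e^{i\xi'x}\big]=ie'\xi\,\hat G^*(\xi).
$$

So the convolution of $\nu_r$ with $G^*$ in the variable $x$ has the required properties.

In general, put

$$
\Delta(w,y)=-\sum_jE\Big[e'x\,\big\{K_j(w-rx)-K_j(w)+rx'\nabla K_j(w)\big\}\Big]\,g_j(y).
$$

As a function of $w$, the expression in braces has $L^1$ norm at most

$$
C\min\{2^jr|x|,(2^jr|x|)^2\}\le C(2^jr|x|)^{3/2}.
$$

By (7), $\|\Delta\|_{L^1}\le C_0r^{3/2}$. Also $\int|w|^2|\Delta|<\infty$, because $E|x|^3<\infty$. Using $Ee'x=0$ and $Exx'=I$, we find

$$
\hat\Delta(\xi/r,s)=\hat D(\xi,s)+ie'\xi\,\hat g(s)\qquad\text{on }\mathscr C_r.
$$

Let $\nu$ be the sum of $\nu_r$ and the image of $\Delta\,dw\,dy$ under $(w,y)\mapsto(w/r,y)$. □

**PROOF OF THEOREM 4.1.** Let $T$ have reach $r$. Let $r_1>r$, and suppose that $\hat\nu=\hat D$ on $\mathscr C_{r_1}$. We shall show that

$$
B_T(\varepsilon)\ge b:=\bar\varepsilon/\|\nu\|. \tag{15}
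$$

The theorem then follows from Lemma A.2 by letting $r_1\downarrow r$ and $\delta\downarrow0$.

We have $\nu\neq0$, since $\hat D(r_1se,s)\ne0$ for small $s>0$. Since $\hat\nu(0,0)=0$, the parts $\nu^+$ and $\nu^-$ each have mass $\|\nu\|/2$.

Let $A_\tau$ denote the action on measures of the shear $(x,y)\mapsto(x,y+\tau e'x)$. For $|\tau|\le b$ define

$$
H^\tau=(1-\varepsilon)\Big[H_{\tau e}+\int_\tau^bA_\omega\nu^+\,d\omega+\int_{-b}^\tau A_\omega\nu^-\,d\omega\Big]. \tag{16}
$$

The two integrals have total mass $b\|\nu\|=\bar\varepsilon$, so $H^\tau\in\mathscr H_\varepsilon(\tau e)$. If $\int|x|^2d|\nu|<\infty$, the carriers have finite second moments under $H^\tau$.

For $\tau_1<\tau_2$ we have $H_{\tau_2e}-H_{\tau_1e}=\int_{\tau_1}^{\tau_2}A_\omega D\,d\omega$. Therefore

$$
H^{\tau_2}-H^{\tau_1}=(1-\varepsilon)\int_{\tau_1}^{\tau_2}A_\omega(D-\nu)\,d\omega .
$$

By (6), $F_{A_\omega(D-\nu),t}=F_{D-\nu,\,t-\omega e}$ vanishes when $|t-\omega e|\le r_1$.

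Suppose that $\tau_2-\tau_1\le(r_1-r)/2$. Then $H^{\tau_1}$ and $H^{\tau_2}$ have the same residual distributions on the open balls of radius $(r+r_1)/2$ about $\tau_1e$ and $\tau_2e$. Hence $T(H^{\tau_1})=T(H^{\tau_2})$.

Finitely many such steps give $T(H^{-b})=T(H^b)$. Every point is at distance at least $b$ from one of $be$ and $-be$, so (15) holds. □

**PROOF OF THEOREM 4.2.** Theorem 4.1 gives the lower bound. For the upper bound, fix $\psi\in\mathscr P$, odd in $w$, with $L=L(\psi)>0$ for $g=f'$. By Lemma A.1(a), it suffices to construct an estimate of reach $r$ with bias at most $(1+o(1))\varepsilon/(Lr)$. Integration by parts gives $L=E\psi_{wy}(0,u)$.

*A preliminary set.* Let $F_0$ be the distribution of $u$, and put

$$
\Theta(H)=\{t:d_{TV}(F_{H,t},F_0)\le\varepsilon\}.
$$

If $H\in\mathscr H_\varepsilon(\theta)$, then $\theta\in\Theta(H)$. For $t\in\Theta(H)$ and $\delta_0=\theta-t$, the distribution of $u+\delta_0'x$ is within $2\varepsilon$ of $F_0$. Thus

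$$
|\hat f(s)|\,\big|1-Ee^{is\delta_0'x}\big|\le4\varepsilon .
$$

Choose $s_0>0$ with $|\hat f|\ge1/2$ on $[0,s_0]$. Taking real parts and averaging over this interval gives

$$
E\Big[1-\frac{\sin(s_0\delta_0'x)}{s_0\delta_0'x}\Big]\le8\varepsilon .
$$

The function $1-(\sin v)/v$ is bounded below by a positive multiple of $\min(v^2,1)$. By the Paley–Zygmund inequality, $(\delta_0'x)^2\ge|\delta_0|^2/2$ with probability at least $1/(4E|x|^4)$. Hence, for small $\varepsilon$ and a constant $C_1$,

$$
|t-\theta|\le C_1\sqrt\varepsilon\qquad\text{for all }t\in\Theta(H). \tag{17}
$$

Put $R=r-C_1\sqrt\varepsilon$, so that $R\sim r$.

*A vector score.* For $w\in R^p$ let $\Psi(w,y)=\psi(|w|,y)\,w/|w|$, with $\Psi(0,y)=0$. Then $|\Psi|\le1$. We claim that

$$
E_H\Psi(Rx,y-t'x) \tag{18}
$$

is determined by the residual distributions on any ball about $t$ of radius $R_1>R$.

Since $\psi$ is odd in $w$, (9) gives

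$$
\Psi(w,y)=\operatorname{Re}\int_{|\xi|\le s}i\,n(\xi w)\,e^{isy}\,d\sigma(\xi,s),\qquad n(w)=w\,\frac{\sin|w|}{|w|},
$$

where $\xi$ is scalar. The integrand vanishes at $s=0$. Fix $s>0$ and $|\xi|\le s$.

The complex measure $\mu_s(A)=E_H[e^{is(y-t'x)}1_A(x)]$ has Fourier transform $\hat\mu_s(\zeta)=\hat F_{H,\,t-\zeta/s}(s)$. This transform is therefore determined for $|\zeta|<R_1s$.

The function $\sin|w|/|w|$ has an entire extension bounded by $e^{|\operatorname{Im}w|}$. By the Paley–Wiener–Schwartz theorem its spectrum lies in the unit ball. So the bounded function $n(\xi Rx)$ has spectrum in $\{|\zeta|\le Rs\}$.

Let $h$ be a Schwartz function with compact spectrum and $h(0)=1$. For small $\eta$, the integrable function $n(\xi Rx)h(\eta x)$ has spectrum in $\{|\zeta|<R_1s\}$. By Fourier inversion, its integral against $\mu_s$ is determined. Letting $\eta\to0$ and then integrating against $\sigma$ proves the claim.

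*The estimate.* Put $M(\delta)=E\Psi(Rx,u+\delta'x)$. Since $\psi_y(0,y)=0$, the Jacobian of $M$ is

$$
\nabla M(\delta)=R\,E\Big[xx'\int_0^1\psi_{wy}(\tau R|x|,\,u+\delta'x)\,d\tau\Big].
$$

By (9), $\psi_{wy}$ is bounded and Lipschitz. Using A2 and the independence of $x$ and $u$, we obtain

$$
\|\nabla M(\delta)-RL\,I\|\le\eta_RRL\quad\text{for }|\delta|\le R,\qquad\text{where }\eta_R=O(R). \tag{19}
$$

Define

$$
T(H)=\big\{t+\delta:\ t\in\Theta(H),\ |\delta|\le R,\ (1-\varepsilon)M(\delta)=E_H\Psi(Rx,y-t'x)\big\}.
$$

Let $H\in\mathscr H_\varepsilon(\theta)$, $t\in\Theta(H)$ and $\delta_0=\theta-t$. For small $\varepsilon$ we have $|\delta_0|\le R$. The defining equation reads $M(\delta)=M(\delta_0)+\bar\varepsilon v$ for a vector $v$ with $|v|\le1$. By (19), every solution satisfies

$$
|t+\delta-\theta|=|\delta-\delta_0|\le b_1:=\frac{\bar\varepsilon}{RL(1-\eta_R)} .
$$

To see that a solution exists, take $t=\theta$. Since $R^2/\varepsilon\to\infty$, we eventually have $b_1\le R$. The map

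$$
\delta\longmapsto\delta+\frac{M(0)+\bar\varepsilon v-M(\delta)}{RL}
$$

is then a contraction of the ball $|\delta|\le b_1$ into itself, and it has a fixed point. Thus $B_T(\varepsilon)\le b_1\sim\varepsilon/(Lr)$.

Finally, let $H_1,H_2$ and $U$ be as in Definition 3.1. By (17), $\Theta(H_1)$ and $\Theta(H_2)$ lie in $U$, so they are equal. The closed ball of radius $R$ about any of their points also lies in $U$. Hence (18) is the same for $H_1$ and $H_2$, and $T$ has reach $r$. □

**PROOF OF THEOREM 4.3.** (a) By equivariance, take $H\in\mathscr H_\varepsilon(0)$. Under $H_0$ the residual at $t$ is $N(0,1+|t|^2)$. Therefore

$$
q_-\sqrt{1+|t|^2}\le q_H(t)\le q_+\sqrt{1+|t|^2},\qquad q_-\le\inf q_H\le q_+ .
$$

Let $l$ be the level in (3), and define $\rho_1,\rho_2\ge0$ by

$$
\rho_1^2=(l^2/q_+^2-1)_+,\qquad\rho_2^2=l^2/q_-^2-1 .
$$

Then

$$
\rho^2\le\rho_2^2\le\kappa^2(1+\rho^2)-1,\qquad\rho_2^2-\rho_1^2\le(1+\rho^2)(\kappa^2-1).
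$$

The set (3) is nonempty and lies in the ball of radius $\rho_2$. Both $\inf q_H$ and the set (3) can therefore be computed from the values of $q_H$ on any set containing that ball. This proves the assertion about reach.

We claim that every center $t$ satisfies $|t|\le\rho_2-\rho_1$. This is clear if $\rho_1=0$. Otherwise the closed convex hull $K$ of (3) contains the ball of radius $\rho_1$, so the pair $(0,\rho_2/\rho_1)$ is feasible. Comparing the support functions of $t-K$ and $\gamma(K-t)$ in the direction of $t$ gives

$$
|t|+\rho_1\le\frac{\rho_2}{\rho_1}\,(\rho_2-|t|),
$$

which proves the claim. Finally,

$$
\rho_2-\rho_1\le\frac{\rho_2^2-\rho_1^2}{\rho_2}\le(\rho+\rho^{-1})(\kappa^2-1).
$$

(b) Theorem 4.1 gives $\beta\ge\varepsilon/(1.41r)$. Taking $\nu=D$ in (15), with $\|D\|=2/\pi$, gives $\beta\ge\pi\varepsilon/2$. Together these prove the lower bound.

The function $\kappa$ is smooth on $[0,1/4]$ and equals 1 at 0. So $\kappa^2-1\le C_2\varepsilon$ on this interval. If $r^2\ge2C_2\varepsilon$, take $\rho=\min\{1,r/(\sqrt2\kappa)\}$. By (a), $T_\rho$ has reach $r$ and bias at most $2C_2\varepsilon(1+\sqrt2\kappa/r)$. □

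**PROOF OF THEOREM 5.1.** Let $H_1,H_2$ and $U$ be as in Definition 3.1. The characteristic functions of $H_1$ and $H_2$ agree on the open set $\{(-st,s):t\in U,\ s\ne0\}$. Differentiating at most twice in $\xi$ gives

$$
E_{H_1}\big[P(x)e^{is(y-t'x)}\big]=E_{H_2}\big[P(x)e^{is(y-t'x)}\big]
$$

for $t\in U$ and $s\ne0$. By continuity this also holds for $s=0$. Thus the records agree on $U$.

Suppose that the first $k-1$ stages agree. Their outputs lie in $U$, so $J_k$ is the same for $H_1$ and $H_2$, and the two objectives coincide on $U$. Both sets of global minimizers are nonempty and contained in $U$. Each therefore equals the set of minimizers over $U$.

By induction, all stages and their records agree, and $T(H_1)=T(H_2)$. Now apply Theorem 4.1. □

**PROOF OF COROLLARY 5.1.** If $B_T(\varepsilon)\le r$, then Theorem 5.1 gives $r(\Lambda r+C_0r^{3/2})\ge\bar\varepsilon$. Both assertions follow. □

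**PROOF OF THEOREM 5.2.** Let $\varphi_b$ be the $N(0,1+b^2)$ density, and let $a=a(\varepsilon)$. Let $Q$ have $x=0$ and let $y$ have density $(\varphi_a-\varphi_0)_+/\bar\varepsilon$ under $Q$. This is a probability density by (5). Put $H=(1-\varepsilon)H_0+\varepsilon Q$.

At each fixed point, the centered normal density is a unimodal function of the variance. Hence $\varphi_{|t|}\ge\min(\varphi_0,\varphi_a)$ for $|t|\le a$. For these $t$, the density of $F_{H,t}$ satisfies

$$
(1-\varepsilon)\big[\varphi_{|t|}+(\varphi_a-\varphi_0)_+\big]\ge(1-\varepsilon)\varphi_a .
$$

Suppose that a diagnostic has bias less than $a$. Under $H$ it accepts some $t$ with $|t|<a$. By the last inequality,

$$
F_{H,t}=(1-\varepsilon)N(0,1+a^2)+\varepsilon Q_1
$$

for a distribution $Q_1$. The same residual distribution arises at $t$ when $H_{t+ae}$ is contaminated by points with $x=0$ and $y\sim Q_1$. The diagnostic then accepts a fit with error $a$, which is a contradiction.

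The converse is the argument of Yohai and Zamar (1993). Let $[-v,v]$ be the set where $\varphi_0\ge\varphi_a$. Accept $t$ when

$$
F_{H,t}([-v,v])\ge\alpha:=(1-\varepsilon)\int_{-v}^v\varphi_0 .
$$

The true $\theta$ is always accepted. If $|t-\theta|>a$, then (5) gives

$$
F_{H,t}([-v,v])<(1-\varepsilon)\int_{-v}^v\varphi_a+\varepsilon=\alpha,
$$

so $t$ is rejected. □

**PROOF OF THEOREM 5.3.** Put $\Lambda_q=\sum_y\lambda(g_y)$, and suppose that $B<\pi/4$. Fix $v$ and a unit vector $e\perp v$, and write $z=wv+x$ with $x\perp v$. Let $A_\tau$ now be the rotation through the angle $\tau$ from $v$ toward $e$.

Differentiating the rotated density at $\tau=0$ gives the signed measure $D$ with density $(e'x)\phi(x)g_y(w)$, where $\phi$ is the standard normal density on $v^\perp$. Fix $r_1\in(B,\pi/2)$ and $\delta>0$. Apply the spherical construction of Lemma A.2 to each label, with $g=-g_y$ and with $\tan r_1$ in place of $r$. This gives a signed measure $\nu$ such that

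$$
\|\nu\|\le(\Lambda_q+\delta)\tan r_1 .
$$

Moreover, $D-\nu$ has zero image under $(z,y)\mapsto(t'z,y)$ whenever the lines of $t$ and $v$ make an angle of at most $r_1$.

Let $b=\min\{\bar\varepsilon/\|\nu\|,\pi/4\}$. Form the path (16) with rotations in place of shears, adding a fixed positive measure if needed to bring the contamination up to $\varepsilon$.

For sufficiently close values of $\tau$, the two objectives agree on a set containing both sets of minimizers. These sets are therefore equal, and finitely many steps give $T(H^{-b})=T(H^b)$. The two true directions make an angle $2b\le\pi/2$, so $B\ge b$. Since $B<\pi/4$, this means that $B(\Lambda_q+\delta)\tan r_1\ge\bar\varepsilon$. Let $r_1\downarrow B$ and $\delta\downarrow0$. □

## REFERENCES

ADROVER, J. G. and RUIZ, M. (2025). Bias robustness of depth estimators in multivariate settings. arXiv:2505.07383.

AGLER, J. (1990). On the representation of certain holomorphic functions defined on a polydisc. *Oper. Theory Adv. Appl.* **48** 47–66.

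AGLER, J. and MCCARTHY, J. E. (2002). *Pick Interpolation and Hilbert Function Spaces.* Amer. Math. Soc., Providence, RI.

BÉLISLE, C., MASSÉ, J.-C. and RANSFORD, T. (1997). When is a probability measure determined by infinitely many projections? *Ann. Probab.* **25** 767–786.

BERRENDERO, J. R., MENDES, B. V. M. and TYLER, D. E. (2007). On the maximum bias functions of MM-estimates and constrained M-estimates of regression. *Ann. Statist.* **35** 13–40.

BERRENDERO, J. R. and ZAMAR, R. H. (2001). Maximum bias curves for robust regression with non-elliptical regressors. *Ann. Statist.* **29** 224–251.

CHEN, M., GAO, C. and REN, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.* **46** 1932–1960.

DAVIES, P. L. (1995). Data features. *Statist. Neerlandica* **49** 185–245.

DIAKONIKOLAS, I., KONG, W. and STEWART, A. (2019). Efficient algorithms and lower bounds for robust linear regression. *Proc. 30th ACM-SIAM Symposium on Discrete Algorithms* 2745–2754.

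FERGUSON, S. H. and ROCHBERG, R. (2005). Higher order Hilbert–Schmidt Hankel forms and tensors of analytic kernels. *Math. Scand.* **96** 117–146.

GAO, C. (2020). Robust regression via multivariate regression depth. *Bernoulli* **26** 1139–1170.

GERVINI, D. and YOHAI, V. J. (2002). A class of robust and fully efficient regression estimators. *Ann. Statist.* **30** 583–616.

GILBERT, W. M. (1955). Projections of probability distributions. *Acta Math. Acad. Sci. Hungar.* **6** 195–198.

GOLDSTEIN, L. and REINERT, G. (1997). Stein's method and the zero bias transformation with application to simple random sampling. *Ann. Appl. Probab.* **7** 935–952.

GRÜNBAUM, B. (1963). Measures of symmetry for convex sets. *Proc. Sympos. Pure Math.* **7** 233–270.

HE, X. (1991). A local breakdown property of robust tests in linear regression. *J. Multivariate Anal.* **38** 294–305.

HE, X. and SIMPSON, D. G. (1993). Lower bounds for contamination bias: Globally minimax versus locally linear estimation. *Ann. Statist.* **21** 314–337.

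HUBER, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35** 73–101.

LI, G. and CHEN, Z. (1985). Projection-pursuit approach to robust dispersion matrices and principal components: Primary theory and Monte Carlo. *J. Amer. Statist. Assoc.* **80** 759–766.

MARONNA, R. A. and YOHAI, V. J. (1993). Bias-robust estimates of regression based on projections. *Ann. Statist.* **21** 965–990.

MARTIN, R. D., YOHAI, V. J. and ZAMAR, R. H. (1989). Min-max bias robust regression. *Ann. Statist.* **17** 1608–1630.

ROUSSEEUW, P. J. (1984). Least median of squares regression. *J. Amer. Statist. Assoc.* **79** 871–880.

YOHAI, V. J. (1987). High breakdown-point and high efficiency robust estimates for regression. *Ann. Statist.* **15** 642–656.

YOHAI, V. J. and ZAMAR, R. H. (1993). A minimax-bias property of the least α-quantile estimates. *Ann. Statist.* **21** 1824–1842.

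YOHAI, V. J. and ZAMAR, R. H. (1997). Optimal locally robust M-estimates of regression. *J. Statist. Plann. Inference* **64** 309–323.
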